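# How Much Can Exact, Order-Independent Editing Discard? Optimal Rates for Nearest Neighbor Rules under Smoothness and Margin Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Voronoi editing thins the training data of the nearest neighbor (*NN*) rule *exactly*: the edited set does not depend on the order of the data, and it would have been the same had any of the discarded points never been collected. When the classes overlap, however, it keeps a fixed fraction of the data and in general misses the Bayes error. In this paper we determine, up to constant factors, the best worst-case trade-off between expected storage and excess error for three nested kinds of exact schemes, which may be randomized. The setting is two classes in the unit $d$-cube, a density bounded above and below, Hölder smoothness $\beta\le1$, and margin exponent $\alpha\le1/\beta$. The optimal excess error with $n$ points is then of order $\varepsilon_n=n^{-\beta(1+\alpha)/(2\beta+d)}$.

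To attain this rate, a one-pass scheme that remembers only sample points and is independent of their order must hold a constant fraction of the data. It is no better than random sampling. Schemes of the kind that includes Voronoi editing and the support vector machine need a fraction of order $\varepsilon_n^{\alpha/(1+\alpha)}$. General exact schemes need only a fraction of order $\varepsilon_n$. The last two bounds are attained by the ordinary *NN*-rule on a subset of the data, with the original labels, computed in subquadratic expected time.

## 1. Introduction

In the two-class pattern recognition problem an object has a feature vector $X\in\mathbf R^d$ and a class $Y\in\{-1,+1\}$. Let $\mu$ be the distribution of $X$ and let $\eta(x)=E[Y\mid X=x]$. The Bayes rule decides by the sign of $\eta$, and we denote its probability of error by $P_e$. Any other rule $g$ has the *excess error*

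$$\Pr\{g(X)\ne Y\}-P_e=\int_{\{g\ne\operatorname{sign}\eta\}}|\eta|\,d\mu .\tag{1}$$

When only a sample of $n$ labeled points is available, the *NN*-rule gives a new object the class of the closest sample point. Its asymptotic error is at most $2P_e$ [CH67]. Beginning with Hart [Ha68], many schemes have been proposed for editing the sample so that fewer points need be stored.

Bhattacharya, Poulsen and Toussaint [BPT] objected that the sequential schemes depend on the order of the data and alter the decision boundary in an uncontrolled way. Their Voronoi editing algorithm meets both objections. It also has a property that we call *exactness*: if any of the discarded points are removed from the sample and the algorithm is run again, the same edited set results. The discarded points thus leave no trace in the classifier.

Two weaknesses remain when the classes overlap. First, the error is that of the *NN*-rule, which in general does not tend to $P_e$. Secondly, every point whose nearest neighbor has the other label is kept, so the expected size of the edited set is at least $nP_e$. Support vector machines suffer from a similar linear growth [St03].

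To approach the Bayes error, [BPT] closes by suggesting that the data first be relabeled by a vote among their neighbors. It is now known that about $n^{d/(2\beta+d)}$ relabeled prototypes give the optimal rate of convergence when $\eta$ has smoothness $\beta$ [XK18], [GW21], and that further savings are possible under a geometric margin condition [KW23]. But the new labels are computed from the discarded points, and exactness is lost.

This leaves two questions. Is dependence on order an unavoidable defect of sequential editing? And how many points must an exact scheme keep in order to be as accurate as the best rule that keeps everything?

We answer both in the minimax sense, under the assumptions listed in the abstract and made precise in Section 2.3. We consider three kinds of scheme, each more general than the one before.

* A *sequential* scheme makes one pass, remembers only its current edited set, and gives the same result in every order.
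* A *closed* scheme is an exact scheme in which points that are redundant one at a time are redundant together.
* An *exact* scheme need have no further property.

Theorem 1 gives the whole trade-off between storage and error, with no logarithmic gaps. Table 1 shows the storage at which the optimal rate $\varepsilon_n$ is reached.

| Kind of scheme | Familiar member | Points necessary and sufficient | Case $d=4$, $\alpha=\beta=1$ |
|---|---|---|---|
| Sequential | random sampling | $n$ | $n$ |
| Closed | Voronoi editing | $n\,\varepsilon_n^{\alpha/(1+\alpha)}$ | $n^{5/6}$ |
| Exact | | $n\,\varepsilon_n$ | $n^{2/3}$ |

Table 1: Order of the storage needed for worst-case excess error $O(\varepsilon_n)$ over the class of Section 2.3.

The three notions have appeared in other contexts. Exact schemes are the *stable sample compression schemes* of learning theory [Zh17], [BHMZ20]. Hanneke and Kontorovich [HK21] prove generalization bounds for them with noisy labels and apply these to a compressed *NN*-rule, in which the prototypes are chosen stably but are labeled by votes of the whole sample. Closedness is a form of the locality axiom of violator spaces [GMRS08], and the sequential property is a weak form of path independence [Pl73].

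Several ideas in the proofs are borrowed. The likelihood formula in Section 3.2 is a fixed-sample analogue of one for Poisson hulls [LM22], and we combine it with the leave-one-out argument behind the sampling lemma [GW01]. The hard distributions follow [AT07]. Refining only the doubtful cells of a partition is standard in active learning [Mi12], [LCK17], and our exponent for closed schemes equals the one found there. The lower bounds of active learning do not apply here, however, because an editing scheme sees every label before it chooses what to keep.

## 2. Exact Editing Schemes

### 2.1 Three Kinds of Scheme

To allow randomization without reference to order, we give each sample point a *tag*: a sequence $E_0,E_1,\dots$ of independent standard exponential variables, independent of everything else. A *record* $z$ consists of a feature vector, a label and a tag. Deterministic schemes ignore the tags.

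An *editing scheme* $\kappa$ assigns to every finite set $D$ of records a subset $\kappa(D)$. A decision rule is then computed from $\kappa(D)$ alone. Both may be designed for a given sample size, and all maps are assumed measurable. We write $D+z$ and $D-z$ for insertion and deletion. "Almost every $D$" refers to samples of any size with uniform features and fair independent labels.

**Definition:**

(a) $\kappa$ is *exact* if, for almost every $D$, $\kappa(D)\subseteq D'\subseteq D$ implies $\kappa(D')=\kappa(D)$.

(b) $\kappa$ is *closed* if it is exact and the following holds for almost every $D$. If $S\subseteq D$, $\kappa(S)=S$, and $\kappa(S+z)=S$ for each $z\in D\setminus S$, then $\kappa(D)=S$.

(c) $\kappa$ is *sequential* if $\kappa(D+z)=\kappa(\kappa(D)+z)$ for all $D$ and all $z\notin D$.

Definition (c) covers every order-independent one-pass procedure that, on reading $z$, replaces its memory $S$ by a subset $u(S,z)$ of $S+z$. Indeed, let $\kappa(D)$ be its result on $D$. Presenting the records of $\kappa(D)$ first shows that $\kappa(\kappa(D))=\kappa(D)$. Both sides of (c) therefore equal $u(\kappa(D),z)$.

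**Lemma 1:** Let $\kappa$ be sequential. (i) If $z\in D'\subseteq D$ and $z\in\kappa(D)$, then $z\in\kappa(D')$. (ii) $\kappa$ is closed.

**Proof:** Insert the records of $D\setminus D'$ one at a time. By (c) a discarded record never returns, which proves (i). Inserting the records of $D\setminus S$ one at a time proves the second condition in (b). It remains to prove exactness.

Call a record $z_1$ *bad* for a set $F$ and a record $z$ if $z_1\in\kappa(F+z_1)$ and $\kappa(F+z_1+z)\subseteq F$. Suppose that two distinct records $z_1,z_2$ are bad, and let $F'=\kappa(F+z_1+z)$. Since $F'\subseteq F$, part (i) gives

$$z_2\in\kappa(F'+z_2)=\kappa(F+z_1+z+z_2).$$

By (i) again $z_2\in\kappa(F+z_2+z)$, a contradiction. So each pair $(F,z)$ has at most one bad record, and by Fubini's theorem almost every $D$ contains no bad configuration.

Take such a $D$ and let $z\in D\setminus\kappa(D)$. By (i), $\kappa(D)\subseteq\kappa(D-z)$. A record $z_1\in\kappa(D-z)\setminus\kappa(D)$ would be bad for $(D-z-z_1,z)$. Hence $\kappa(D-z)=\kappa(D)$, and repeated deletion gives (a). Q.E.D.

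### 2.2 Another Look at Voronoi Editing

Let $\Gamma(D)$ be the *NN*-boundary, that is, the set of points equidistant from the two classes. Voronoi editing keeps every record that is a nearest neighbor of some point of $\Gamma(D)$. If only one class is present, we let it keep the lexicographically first record. The first half of the next proof is a version of the consistency theorem of [BPT].

**Lemma 2:** Voronoi editing is closed.

**Proof:** We may assume that the feature vectors are distinct. The cases in which the edited set has fewer than two classes are immediate.

Let $\kappa(D)\subseteq D'\subseteq D$. Points of $\Gamma(D)$ have the same nearest neighbors in $D'$ as in $D$. Now let $x$ be strictly closer to class $+1$ in $D$, and let $z^-$ be its nearest record of class $-1$. The segment from $x$ to $z^-$ meets $\Gamma(D)$ at a point $x'\ne x$, and some kept record $z^+$ of class $+1$ satisfies $|x'-z^+|=|x'-z^-|$. Since $z^+$ and $z^-$ have different positions,

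$$|x-z^+|<|x-x'|+|x'-z^-|=|x-z^-|.$$

Thus $x$ is strictly closer to class $+1$ in $D'$ too. The decision regions are therefore unchanged, and $\kappa(D')=\kappa(D)$.

Next suppose that $\kappa(S+z)=S$ for all $z\in D\setminus S$. By the preceding paragraph no such $z$ changes the decision regions of $S$. Hence $z$ is strictly farther than $S$ from every point of the opposite region. The same holds for every point of $\Gamma(S)$, since $z$ is not kept. So $D$ and $S$ have the same boundary with the same nearest neighbors, and $\kappa(D)=S$. Q.E.D.

Hart's condensing rule, run in the order of the tag entries $E_0$, is also closed, because a record that is never stored has no effect on the run. So is the support vector machine with a fixed penalty and no offset, if the records of margin at most one are kept. The loss of any other record vanishes near the unique minimizer of a convex objective.

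### 2.3 The Main Theorem

Fix $d\ge1$, $0<\beta\le1$, $0\le\alpha\le1/\beta$, $0<a\le1$, $L>0$ and $M\ge(4d+2)(2/\min(L,1))^\alpha$. Let $\mathcal P$ be the class of distributions such that

1. $X$ has a density on $[0,1]^d$ with values in $[a,1/a]$;
2. $|\eta(x)-\eta(x')|\le L|x-x'|^\beta$ for all $x,x'$;
3. $\mu\{|\eta|\le t\}\le Mt^\alpha$ for all $t>0$.

These are smoothness and margin conditions of the kind used in [AT07]. The third is vacuous when $\alpha=0$. Throughout, the positive constants $c$ and $C$, and those implied by $\lesssim$, $\asymp$ and $O$, depend only on the fixed parameters.

An exact or closed scheme has *storage at most $k$* if $E|\kappa(D)|\le k$ for a sample $D$ of size $n$ from any member of $\mathcal P$. For a sequential scheme we require this at every sample size up to $n$, since the scheme must hold each intermediate set.

**Theorem 1:** Let $n,k\ge1$. Among schemes of a given kind with storage at most $k$, and all decision rules based on the edited set, the least possible worst-case expected excess error over $\mathcal P$ is of order

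$$n^{-\beta(1+\alpha)/(2\beta+d)}+k^{-\beta(1+\alpha)/b},$$

where

$$b=\begin{cases}d+2\beta&\text{for sequential schemes,}\\ d+2\beta-\alpha\beta&\text{for closed schemes,}\\ d+\beta-\alpha\beta&\text{for exact schemes.}\end{cases}$$

In the last two cases this order is attained by the *NN*-rule on the edited set with its original labels.

Table 1 follows by equating the two terms. The lower bounds are proved in Section 3 and the upper bounds in Sections 4 and 5.

## 3. Lower Bounds on the Size of the Edited Set

Call a distribution *noisy* if $X$ is uniform on the unit cube and $|\eta|\le1/2$. Two noisy distributions $P,P'$ *differ by $\delta$ on a cube $Q$* if $\eta'=\eta$ outside $Q$, while $\eta'=-\eta$ and $|\eta|\le\delta$ inside $Q$.

For samples of size $n$, let $k_P(Q)$ be the expected number of records kept in $Q$ under $P$. Let $\mathrm{TV}$ be the total variation distance between the laws of the edited set under $P$ and under $P'$.

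### 3.1 Exact Schemes

The first bound rests on the familiar observation that only a kept point can be pivotal.

**Lemma 3:** If $\kappa$ is exact and $P,P'$ differ by $\delta$ on $Q$, then $\mathrm{TV}\le2\delta\,(k_P(Q)+k_{P'}(Q))$.

**Proof:** Draw samples $D$ from $P$ and $D'$ from $P'$ with the same features and tags. Couple the labels, independently for each record, so that a label at $x\in Q$ is altered with probability $|\eta(x)|$ and no other label is altered. Given $D$, a record in $Q$ is altered with probability at most $2|\eta|/(1+|\eta|)\le2\delta$.

Hence $\kappa(D)$ contains an altered record with probability at most $2\delta k_P(Q)$, and similarly for $\kappa(D')$. If neither does, exactness gives $\kappa(D)=\kappa(D\cap D')=\kappa(D')$. Q.E.D.

### 3.2 Closed Schemes

For a closed scheme each kept point carries no more information, up to a constant, than a point drawn at random from the same place.

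**Theorem 2:** If $\kappa$ is closed and $P,P'$ differ by $\delta$ on $Q$, then $\mathrm{TV}\le4\delta\sqrt{k_P(Q)}$.

**Proof:** Let $p(z)=(1+y\eta(x))/2$ and $p'(z)=(1+y\eta'(x))/2$ be the densities of a record. For a set $S$ with $\kappa(S)=S$, put $V(S)=\{z:\kappa(S+z)\ne S\}$.

Number the sample $D=\{z_1,\dots,z_n\}$ and reveal the indices of the kept records as well; this cannot decrease the distance. By (a) and (b), almost surely a subset $S$ equals $\kappa(D)$ if and only if $\kappa(S)=S$ and no other record lies in $V(S)$. The indexed edited set therefore has density

$$\mathbf 1\{\kappa(S)=S\}\;\prod_{z\in S}p(z)\;\cdot\;P\big(V(S)^c\big)^{\,n-|S|}.$$

With $S=\kappa(D)$, the Kullback–Leibler divergence between its two laws is

$$K=E_P\left[\sum_{z\in S}\ln\frac{p(z)}{p'(z)}+(n-|S|)\ln\frac{P(V(S)^c)}{P'(V(S)^c)}\right].$$

The bracket has one term for each record. By symmetry, $K$ is $n$ times the expectation of the term belonging to $z_n$.

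Let $S^-=\kappa(D-z_n)$ and $V=V(S^-)$. If $z_n\notin\kappa(D)$, exactness gives $\kappa(D)=S^-$ and $z_n\notin V$. Conversely, suppose $z_n\notin V$. Exactness applied to $D-z_n$ then shows that no record of $D\setminus S^-$ lies in $V$, and closedness gives $\kappa(D)=S^-$. Thus $z_n$ is kept precisely when it falls in $V$. Since $z_n$ is independent of $V$,

$$K=n\,E\left[\int_Vp\ln\frac p{p'}+P(V^c)\ln\frac{P(V^c)}{P'(V^c)}\right],\qquad k_P(Q)=n\,E\,P(V_Q),\tag{2}$$

where $V_Q$ is the part of $V$ with features in $Q$.

The bracket in (2) is the divergence between $P$ and $P'$ after $V^c$ is collapsed to a point. It is at most the corresponding chi-square divergence

$$\int_V\frac{(p-p')^2}{p'}+\frac{\big(P(V^c)-P'(V^c)\big)^2}{P'(V^c)},$$

in which the last term is absent if $V^c$ is null.

Now $p,p'\ge1/4$, and $|p-p'|$ is at most $\delta$ on $Q$ and zero elsewhere. So the first term is at most $16\delta^2P(V_Q)$. The quantity $|P(V^c)-P'(V^c)|=|P(V)-P'(V)|$ is at most $4\delta P'(V^c)$ and also at most $4\delta P(V_Q)$. So the second term has the same bound.

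By (2), $K\le32\delta^2k_P(Q)$. Pinsker's inequality $\mathrm{TV}\le\sqrt{K/2}$ completes the proof. Q.E.D.

### 3.3 Sequential Schemes

A closed scheme can at least concentrate its points near the class boundary. A sequential scheme must in effect allocate its storage before it sees the data.

**Theorem 3:** Let $\kappa$ be sequential. Let $P_0$ be any distribution on the cube with density in $[a,1/a]$ and $|\eta|\le1/2$. Suppose that $E|\kappa(D)|\le k$ for samples from $P_0$ of every size up to $n$. Then there is an absolutely continuous measure $\nu$ on the cube, of total mass at most $9k/a^2$, such that $k_P(Q)\le\nu(Q)$ for every cube $Q$ and every noisy $P$.

**Proof:** Put $\gamma=a/3$. Every noisy $P$ satisfies $\gamma P_0\le P\le P_0/\gamma$, so it is a mixture in which $P_0$ has weight $\gamma$. A sample $D^-$ of size $n-1$ from $P$ therefore contains a sample $D_0$ from $P_0$ whose size $n_0$ is binomial $(n-1,\gamma)$.

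The function $\pi(z)=\Pr\{z\in\kappa(D_0+z)\}$ does not depend on $P$. By symmetry and Lemma 1(i),

$$k_P(Q)=n\int_{x\in Q}\Pr\{z\in\kappa(D^-+z)\}\,dP(z)\le\frac n\gamma\int_{x\in Q}\pi\,dP_0 .$$

Let $\nu(Q)$ be the right side. By symmetry among $n_0+1$ records drawn from $P_0$,

$$\int\pi\,dP_0\le E\,\frac k{n_0+1}=\frac{k\,(1-(1-\gamma)^n)}{\gamma n}\le\frac k{\gamma n}.$$

The total mass of $\nu$ is therefore at most $k/\gamma^2$. Q.E.D.

### 3.4 Proof of the Lower Bounds in Theorem 1

Let $1/h$ be an integer and divide the unit cube into cubes of side $h$. A *slab* consists of $\lceil h^{\alpha\beta-1}\rceil$ consecutive layers of cubes perpendicular to the first axis. Its width $\omega$ satisfies $h^{\alpha\beta}\le\omega\le\min(1,2h^{\alpha\beta})$.

Fix a slab. Let $Q_1,\dots,Q_m$ be its cubes, so that $m=\omega h^{-d}$, and let $Z$ be the union of their boundaries. Put $c_1=\min(L,1)/2$. For $\sigma\in\{-1,+1\}^m$, let $P_\sigma$ have uniform features and

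$$\eta_\sigma(x)=\pm\,c_1\operatorname{dist}(x,Z)^\beta ,$$

with the sign $\sigma_i$ in $Q_i$ and the sign $+$ outside the slab.

These distributions are noisy, and we check that they belong to $\mathcal P$. The function $\operatorname{dist}(x,Z)^\beta$ has Hölder constant one, and a segment joining points of opposite signs crosses $Z$. This gives condition 2. For $u\le1$, the set within distance $u$ of $Z$ has volume at most

$$\omega\min(1,2du/h)+2u\le2d\,\omega\,(u/h)^{\alpha\beta}+2u\le(4d+2)u^{\alpha\beta}.$$

The last bound is trivial for $u>1$. Taking $u=(t/c_1)^{1/\beta}$ gives condition 3.

Changing $\sigma_i$ gives two distributions that differ by $\delta=c_1h^\beta$ on $Q_i$. At each interior point of $Q_i$ their Bayes decisions are opposite. The two probabilities of disagreeing there with the Bayes rule therefore sum to at least $1-\mathrm{TV}$. Also $\int_{Q_i}|\eta_\sigma|\ge c\,\delta h^d$.

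Let $\overline{\mathrm{TV}}$ and $\bar k$ be the averages of $\mathrm{TV}$ and $k_{P_\sigma}(Q_i)$ over $i$ and $\sigma$. Averaging (1) over $\sigma$, as in Assouad's method, shows that

$$\overline{\mathrm{TV}}\le\tfrac12\quad\Longrightarrow\quad\text{some }P_\sigma\text{ has expected excess error at least }c\,m\,\delta h^d\ge c\,h^{\beta(1+\alpha)}.\tag{3}$$

We now bound $\overline{\mathrm{TV}}$ in four ways.

*Exact schemes.* Since $\bar k\le k/m\le kh^{d-\alpha\beta}$, Lemma 3 gives $\overline{\mathrm{TV}}\le4\delta\bar k\lesssim kh^{d+\beta-\alpha\beta}$.

*Closed schemes.* Theorem 2 and Jensen's inequality give $\overline{\mathrm{TV}}^{\,2}\le16\delta^2\bar k\lesssim kh^{d+2\beta-\alpha\beta}$.

*Sequential schemes.* Apply Theorem 3 to the member $P_0$ of $\mathcal P$ with uniform features and $\eta\equiv1/2$. There are at least $1/(2\omega)$ slabs with disjoint interiors, so we may choose one whose $\nu$-measure is at most $C\omega k$. Then $\bar k\lesssim kh^d$. The scheme is closed by Lemma 1, and so $\overline{\mathrm{TV}}^{\,2}\lesssim kh^{d+2\beta}$.

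*All schemes.* The scheme that keeps everything is closed, and every edited set is a function of its output. Hence $\overline{\mathrm{TV}}^{\,2}\lesssim nh^{d+2\beta}$.

Take $1/h=\lceil(Ck)^{1/b}\rceil$ in the first three cases and $1/h=\lceil(Cn)^{1/(2\beta+d)}\rceil$ in the last, with $C$ large. Then (3) gives each of the two terms in Theorem 1. Q.E.D.

The argument for sequential schemes used the storage under only one distribution, and Theorem 3 leaves us free to choose it.

**Corollary 1:** Suppose that a sequential scheme attains worst-case expected excess error $O(\varepsilon_n)$ over $\mathcal P$. Then under *every* distribution on the cube with density in $[a,1/a]$ and $|\eta|\le1/2$, its expected memory reaches $\Omega(n)$ records at some time during the pass.

This applies even when $\eta\equiv1/2$, where a single prototype implements the Bayes rule.

## 4. Counting with Witnesses

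To choose a class near some location we must compare the numbers of records of the two classes there. The comparison must depend only on a few records that we can afford to keep.

A *counter of size $s$* assigns to a set $A$ of records an estimate $N(A)$ of $|A|$ and a set of *witnesses* $W(A)\subseteq A$ with $|W(A)|\le2s$. We put $N(\emptyset)=0$. For an exponent $q$ we require two properties.

**(W1)** If $W(A)\subseteq A'\subseteq A$, then $W(A')=W(A)$ and $N(A')=N(A)$.

**(W2)** For nonempty $A$ and $0<u\le1$, with probability taken over the tags,

$$\Pr\{|\ln(N(A)/|A|)|>u\}\le17\exp(-su^q/5).$$

Ties between tag entries have probability zero and are ignored. For an index $e\ge1$, let $w(e)$ be the smallest $e$-th tag entry in $A$, and call the record that attains it the *owner* of $e$. The variables $|A|w(e)$ are independent standard exponentials.

### 4.1 The Simple Counter

The first counter is essentially Cohen's estimator [Co97]. Let $N(A)=s/(w(1)+\dots+w(s))$, and let the witnesses be the owners of $1,\dots,s$. Property (W1) is clear.

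The ratio $|A|/N(A)$ is the mean of $s$ standard exponentials. By Chernoff's bound it exceeds $e^u$ with probability at most $\exp(-s(e^u-1-u))$, and it falls below $e^{-u}$ with probability at most $\exp(-s(e^{-u}-1+u))$. Both bounds are at most $e^{-su^2/3}$. Thus (W2) holds with $q=2$, and the relative error is of order $1/\sqrt s$.

### 4.2 The Path Counter

Lemma 3 leaves room for a relative error of order $1/s$. A similar quadratic gain is known for approximate majority with post-selected queries [Ca18]. We obtain it, with an efficient algorithm, from the sharp threshold of a branching process.

**Algorithm Path Counter**

**Begin**

Step 1: Take $4s+1$ complete binary trees of depth $2s$. Number their edges, and give edge $e$ the weight $w(e)$.

Step 2: Define the cost of a path from a root to a leaf as its largest weight. Find the least cost $T$ in the forest, and the leftmost path of that cost.

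Step 3: Exit with $N(A)=(\ln2)/T$, and with the owners of the edges of this path as witnesses.

**End**

**Theorem 4:** The path counter satisfies (W1), and (W2) with $q=1$. It can be computed by evaluating an expected number $O(s^2)$ of weights.

**Proof:** Deleting records other than witnesses leaves the weights on the chosen path unchanged and decreases no other weight. The chosen path is therefore still the leftmost path of least cost, and it has the same owners. This proves (W1).

The variables $1-e^{-|A|w(e)}$ are independent and uniform on $[0,1]$. Call an edge *$p$-open* if its variable is at most $p$. Then $p^*=1-e^{-|A|T}$ is the least $p$ for which some root is joined to a leaf by a $p$-open path. Let $f_i(p)$ be the probability that a given root starts a $p$-open path of length $i$. Then

$$f_0=1,\qquad f_{i+1}=1-(1-pf_i)^2 .$$

Let $0<\delta\le1$. For $p=(1+\delta)/2$ this recursion is increasing in $f_i$ and has the fixed point $4\delta/(1+\delta)^2\in[\delta,1]$. So $f_i\ge\delta$ for all $i$. Using only $4s$ of the trees, we obtain

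$$\Pr\{2p^*-1>\delta\}\le e^{-4s\delta}.\tag{4}$$

For $p=1/2$ the recursion gives $1/f_{i+1}\ge1/f_i+1/4$, so $f_s(1/2)\le4/(s+4)$. For $p=(1-\delta)/2$, a union bound over the vertices at depth $s$ gives $f_{2s}(p)\le(1-\delta)^sf_s(1/2)$. Summing over the trees,

$$\Pr\{2p^*-1<-\delta\}\le16e^{-s\delta}.\tag{5}$$

Now $|A|/N(A)=1-\log_2(1-(2p^*-1))$. If $|2p^*-1|\le\delta\le1/5$, this ratio is within $2\delta$ of one, and its logarithm is at most $4\delta$ in absolute value. Taking $\delta=u/5$ in (4) and (5) proves (W2).

The forest need not be constructed. To find $T$, grow it from the roots, always accepting the lightest available edge, until a leaf is reached. Then find the leftmost optimal path by a depth-first search through edges of weight at most $T$. An edge is evaluated only if all edges above it are $p^*$-open.

Fix one tree. Let $p'\ge p^*$ be the threshold of the other $4s$ trees, and put $\delta'=\max(0,2p'-1)$. This variable is independent of the fixed tree and obeys the tail bound (4), so $Ee^{2s\delta'}\le2$. The expected number of edges evaluated in the fixed tree is therefore at most

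$$\sum_{i<2s}2\,E(1+\delta')^i\le8s .$$

Summing over the $4s+1$ trees completes the proof. Q.E.D.

## 5. Fence Editing

### 5.1 The Fence Editing Algorithm

The algorithm refines a partition of the cube wherever a local count leaves the class in doubt. Exactness obliges it to keep witnesses of both classes, and these could mislead the *NN*-rule. It therefore draws them from small boxes, and surrounds these boxes with a fence of records of the winning class.

Use the path counter if $q=1$ and the simple counter if $q=2$. Fix a depth $J\ge1$. For $0\le j\le J$, the *cells of level $j$* are the cubes of the grid of side $h_j=3^{-j}$. Put

$$t_j=3L(\sqrt d\,h_j)^\beta,\qquad \tau=t_J,\qquad \lambda_j=\sqrt{t_j/\tau},\qquad s_j=\lceil\lambda_j/t_j^{\,q}\rceil,\qquad v_j=\frac{\lambda_j}{n\,t_j^2}.$$

Thus $\eta$ varies by at most $t_j/3$ on a cell of level $j$. To each such cell $Q$ we attach the following cubes.

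* Its *box* $B(Q)$ is the concentric cube of volume $v_j$. Let $r_j$ be its half-side.
* Its *fence boxes* are the $2d$ translates of $B(Q)$ by $\pm5dr_j$ along the coordinate axes.
* Its *core* is the concentric cube of half-side $5dr_j$.

We assume that

$$n\ge(5d+1)^d\,h_J^{-d}\,\tau^{-2}.\tag{6}$$

Since $v_j$ increases with $j$, condition (6) ensures that all these cubes lie inside $Q$.

**Algorithm Fence Editing**

**Begin**

Step 1: Place the unit cube on a list of cells to be visited.

Step 2: While the list is not empty, remove a cell $Q$, of level $j$ say, and do the following.

i) Apply the counter of size $s_j$ separately to the records of each class in $B(Q)$, obtaining $N_+$ and $N_-$. Mark the witnesses. Put $\hat\eta(Q)=(N_+-N_-)/(N_++N_-)$, or $0$ if the box is empty.

ii) If $|\hat\eta(Q)|<2t_j$ and $j<J$, add the $3^d$ subcells of $Q$ to the list.

iii) Otherwise call $Q$ a *leaf*, and give it the class $\operatorname{sign}\hat\eta(Q)$, with $+1$ in case of a tie. In each fence box of $Q$, mark the record of that class with the smallest tag entry $E_1$, if there is one.

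Step 3: Exit with the marked records as the edited set.

**End**

The records marked in Step 2(iii) are the *fence points*. New objects are classified by the *NN*-rule on the entire edited set, or as $+1$ if it is empty.

**Theorem 5:** Fence editing is exact for $q=1$ and closed for $q=2$.

**Proof:** Delete some unmarked records. By (W1) and induction on the level, the same cells are visited with the same counts and witnesses. The fence points are also unchanged. So the scheme is exact for both values of $q$.

For $q=2$ the run is a sequence of questions of the form "which record of this class in this box, if any, has the smallest $e$-th tag entry?" Each question is determined by earlier answers, and the edited set is the set of answers. If $\kappa(S+z)=S$, then $z$ changes no answer in the run on $S$. If this holds for every $z\in D\setminus S$, then by induction on the questions the run on $D$ is the run on $S$. Q.E.D.

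### 5.2 Two Lemmas

The middle subcell of a cell has the same center and a larger box. Following middle subcells down to a leaf, we see that *every witness lies in the box of a leaf*. The first lemma confines the influence of these witnesses.

**Lemma 4:** If a leaf $Q$ has all $2d$ fence points and $x$ lies outside its core, then some fence point of $Q$ is strictly closer to $x$ than every point of $B(Q)$.

**Proof:** Put the origin at the center of $Q$, and write $r=r_j$ and $R=5dr$. By symmetry assume that $x_1$ is positive and is the largest coordinate of $x$ in absolute value. Then $x_1\ge R$ and $x_1\ge|x|/\sqrt d$. With $e_1$ the first unit vector,

$$|x-Re_1|^2\le|x|^2-Rx_1\le\Big(|x|-\frac R{2\sqrt d}\Big)^2 .$$

The fence point within $\sqrt d\,r$ of $Re_1$ is therefore within $|x|-\frac32\sqrt d\,r$ of $x$. Every point of $B(Q)$ is at distance at least $|x|-\sqrt d\,r$ from $x$. Q.E.D.

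Define $\hat\eta(Q)$ as in Step 2(i) for every cell, visited or not, and let $\xi(Q)=\sup_{x\in Q}|\hat\eta(Q)-\eta(x)|$. We shall not need independence between different cells.

**Lemma 5:** For a distribution in $\mathcal P$, a cell $Q$ of level $j$, and $u\ge t_j$,

$$\Pr\{\xi(Q)>u\}\le C\exp(-c\lambda_ju/t_j).$$

**Proof:** Since $\xi\le2$, we may assume that $t_j\le u<2$. Consider three events.

(i) The box contains fewer than $a\lambda_j/(2t_j^2)$ records. Their expected number is at least twice this, so the probability is at most $\exp(-a\lambda_j/(8t_j^2))$.

(ii) Event (i) fails, and the mean label in the box differs by more than $u/3$ from the mean of $\eta$ over its records. By Hoeffding's inequality, given the features, the probability is at most $2\exp(-a\lambda_ju^2/(36t_j^2))$.

(iii) The counter of a class present in the box has logarithmic error above $u/3$. By (W2), given the features and labels, the probability is at most $C\exp(-c\lambda_j(u/t_j)^q)$.

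Each bound has the required form, because $u/t_j\ge1$ and $ut_j\le4$.

Suppose that none of the events occurs. If both classes are present, then $\hat\eta=\tanh(\frac12\ln(N_+/N_-))$, and the mean label is the same function of the true counts. So $\hat\eta$ is within $u/3$ of the mean label. If only one class is present, the two are equal. Since $\eta$ varies by at most $t_j/3\le u/3$ on $Q$, we have $\xi(Q)\le u$. Q.E.D.

We shall also use a consequence of the margin condition. Splitting the cube into the set $\{|\eta|\le t\}$ and the sets $\{2^{i-1}t<|\eta|\le2^it\}$, $i\ge1$, gives

$$\int|\eta|^{\theta}\exp\big(-c\sqrt{|\eta|/t}\,\big)\,d\mu\lesssim t^{\theta+\alpha}\qquad(\theta=0,1;\ t>0).\tag{7}$$

### 5.3 Storage

**Theorem 6:** Under (6), for every distribution in $\mathcal P$, fence editing keeps an expected number $O\big(h_J^{-(d+q\beta-\alpha\beta)}\big)$ of records.

**Proof:** Let $Q$ be a cell of level $j$ and let $x\in Q$. If $|\hat\eta(Q)|<2t_j$, then $\xi(Q)>|\eta(x)|-2t_j$. Hence

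$$\Pr\{|\hat\eta(Q)|<2t_j\}\le C\exp(-c|\eta(x)|/t_j).$$

This follows from Lemma 5 when $|\eta(x)|\ge3t_j$, and it is trivial otherwise.

Average over $x\in Q$ with respect to $\mu$, using $\mu(Q)\ge ah_j^d$, and sum over $Q$. By (7), the expected number of cells of level $j$ that are subdivided is $O(h_j^{-d}t_j^\alpha)$. The same bound therefore holds for the number of cells visited at level $j$.

Each visited cell contributes at most $4s_j+2d\lesssim\lambda_jt_j^{-q}$ records. The factor $h_j^{-d}t_j^\alpha$ is nondecreasing in $j$, since $\alpha\beta\le d$. The factor $\lambda_jt_j^{-q}=\tau^{-1/2}t_j^{1/2-q}$ grows geometrically. The total is thus of the order of its last term, $h_J^{-d}\tau^{\alpha-q}$. Q.E.D.

### 5.4 Probability of Error

**Theorem 7:** Under (6), for every distribution in $\mathcal P$, the *NN*-rule on the fence edited set has expected excess error $O\big(h_J^{\beta(1+\alpha)}\big)$.

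**Proof:** We bound the expectation of (1) by $O(\tau^{1+\alpha})$. By the margin condition, points with $|\eta|<6t_{J-1}$ contribute no more than this.

Fix $x$ with $\Delta=|\eta(x)|\ge6t_{J-1}$, and suppose by symmetry that $\eta(x)>0$. Define $\rho$ by $L\rho^\beta=\Delta/2$, and let $U$ be the part of the cube within distance $\rho$ of $x$. Then $\eta\ge\Delta/2$ on $U$.

Let $\ell<J$ be the first level with $t_\ell\le\Delta/6$. Then $\Delta\lesssim t_\ell$; when $\ell=0$ this holds because $\Delta\le1$. Consequently $\rho\lesssim h_\ell$, and $U$ meets only a bounded number of cells of each level $j\le\ell$.

Let $G_x$ be the event that every cell $Q$ of level $j\le\ell$ that meets $U$ has the following two properties:

* $\xi(Q)\le t_j$;
* if $\eta>0$ throughout $Q$, then each fence box of $Q$ contains a record of class $+1$.

The first fails with probability at most $Ce^{-c\lambda_j}$, by Lemma 5. The second fails with probability at most $2d\exp(-anv_j/2)\le Ce^{-c\lambda_j}$. Since $\lambda_j$ grows geometrically as $j$ decreases,

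$$\Pr\{G_x^c\}\lesssim\sum_{j\le\ell}e^{-c\lambda_j}\lesssim\exp\big(-c\sqrt{\Delta/\tau}\,\big).$$

By (7), failures of $G_x$ contribute $O(\tau^{1+\alpha})$ to the expected excess error.

Now assume $G_x$. A cell of level $\ell$ that meets $U$ has $\hat\eta\ge\Delta/2-t_\ell\ge2t_\ell$, so it is not subdivided. Hence every leaf $Q$ that meets $U$ has a level $j\le\ell<J$, and satisfies $|\hat\eta(Q)|\ge2t_j$ and $\xi(Q)\le t_j$. Throughout such a leaf, $\eta$ has the sign of $\hat\eta(Q)$ and $|\eta|\ge t_j$. The sign is positive because the leaf meets $U$. So every leaf that meets $U$ has class $+1$ and has all its fence points.

In particular, the leaf containing $x$ has $t_j\le\Delta$, so its diameter is less than $\rho$. As it contains kept records, the nearest kept record $z$ to $x$ lies in $U$.

If $z$ is a fence point, its class is $+1$ and the decision at $x$ is the Bayes decision. Otherwise $z$ is a witness, and it lies in the box of a leaf $Q$ that meets $U$. By Lemma 4, $x$ then lies in the core of $Q$. This leaf has a level $j\le\ell$, so $\Delta\lesssim t_j$, and $|\eta|\le Ct_j$ throughout $Q$.

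It remains to bound the contribution of such cores. By the margin condition there are $O(h_j^{-d}t_j^\alpha)$ cells of level $j$ on which $|\eta|\le Ct_j$. Each core has measure $O(v_j)$. Their total contribution to (1) is therefore at most a constant times

$$\sum_{j\le J}h_j^{-d}t_j^{\alpha}\cdot t_jv_j=\frac1n\sum_{j\le J}h_j^{-d}t_j^\alpha(\tau t_j)^{-1/2}\lesssim\frac{h_J^{-d}\tau^{\alpha-1}}n\lesssim\tau^{1+\alpha},$$

where the last step is (6). Q.E.D.

### 5.5 Proof of the Upper Bounds in Theorem 1

Take $q=1$ for exact schemes and $q=2$ for closed schemes, so that $b=d+q\beta-\alpha\beta$. Let $J$ be the largest depth for which (6) holds and the bound of Theorem 6 is at most $k$. Then

$$h_J\asymp\max\big(n^{-1/(2\beta+d)},\,k^{-1/b}\big),$$

and Theorems 5, 6 and 7 give the result. If no $J\ge1$ qualifies, then $n$ or $k$ is bounded by a constant, and keeping nothing meets the claimed bound.

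For sequential schemes, keep the $\lfloor k\rfloor$ records with the smallest entries $E_0$, or all records if there are fewer. With ties broken by a fixed order, this scheme is sequential. Apart from the entries $E_0$, the kept records form an independent sample of size $n'=\min(n,\lfloor k\rfloor)$. As the decision rule, apply fence editing and the *NN*-rule to this sample, with the largest depth that (6) allows for $n'$. By Theorem 7 the expected excess error is $O(\varepsilon_{n'})$, as required. Q.E.D.

### 5.6 Computation Time

We count arithmetic operations and the reading of one tag entry at unit cost. Distributing the records among the cells takes $O(nJ)$ time. A box of level $j$ holds $O(\lambda_j/t_j^2)$ records on average, and evaluating one weight takes one scan of them.

The simple counter evaluates $s_j$ weights. The path counter evaluates $O(s_j^2)$ weights on average, and its priority queue operations cost $O(s_j)$ each, which is no more than the expected cost of a scan. Summed over all cells, visited or not, either counter takes expected time $O(h_J^{-d}\tau^{-4})$. By (6) the total expected time is

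$$O\big(n^{1+2\beta/(2\beta+d)}\big),$$

which is subquadratic for every fixed $d$.

## 6. Concluding Remarks

For the class $\mathcal P$ we can now answer the two questions raised in the introduction. A one-pass scheme that remembers only sample points cannot be freed of its dependence on order without losing any advantage in rate over random sampling. Exactness, on the other hand, is compatible with optimal accuracy and with the ordinary *NN*-rule. The fraction of the data that must then be kept has the same order as the excess error itself. No closed scheme can do as well, and this excludes every method that shares the redundancy property of Voronoi editing.

Fence editing has its own drawbacks. It needs the smoothness parameters $\beta$ and $L$, although with $J$ chosen by (6) alone it attains the sizes in Table 1 without knowing $\alpha$. Its constants grow quickly with the dimension, and we have not tested it experimentally. It also uses random tags. These are not counted in the storage, and they are needed only to repeat the editing, not to classify.

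Several questions remain open. We do not know whether a deterministic scheme attains the bound for exact schemes. With the simple counter, all the questions of one level can be answered in a single pass in any order, so $O(\log n)$ passes attain the bound for closed schemes; the trade-off for a fixed number of passes is unknown. Finally, it would be of interest to treat smoothness $\beta>1$ and data lying on an unknown manifold.
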